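# Can You Have Both? Undecidability of Jointly Optimal Contrastive ABox Explanations with Fresh Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive ABox explanation says why one individual is an instance of a concept while another is not. Koopmann, Mahmood, Ngonga Ngomo and Tiwari rank such explanations by their difference, conflicts and commonality, and study one criterion at a time. We show that their results cannot be extended to arbitrary pairs of criteria when fresh individuals are allowed. For one fixed $\mathcal{EL}_\bot$ TBox, it is undecidable whether some explanation has a subset-minimal difference and is also conflict-minimal. No computable function bounds the size of such explanations, whereas an exponential bound holds for each criterion alone. The same is true with commonality-maximality as the second criterion, and already for $\mathcal{EL}$ if commonalities are compared by cardinality. For syntactic explanations in $\mathcal{EL}$, $\mathcal{EL}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$, we determine exactly which combinations of criteria are decidable.

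## 1 Introduction

A user who queries a description logic (DL) knowledge base may want to know why $a$ is among the answers and $b$ is not. Koopmann et al. [8] answer this with a *contrastive explanation* (CE). A CE matches a justification for the *fact* $C(a)$ with assertions that would entail the *foil* $C(b)$. Those already available form the *commonality*, and the missing ones form the *difference*. A *conflict set* lists the data that must be given up to keep this scenario consistent.

A good CE has a small difference, few conflicts and a large commonality. These aims can compete. Consider the following TBox for a scholarship:

$$\begin{gathered}
\mathsf{FullTime}\sqcap\mathsf{Student}\sqsubseteq\mathsf{Eligible},\qquad
\mathsf{FullTime}\sqcap\mathsf{Sponsored}\sqsubseteq\mathsf{Eligible},\\
\mathsf{FullTime}\sqcap\mathsf{Student}\sqcap\exists\mathsf{employedBy}.\top\sqsubseteq\bot .
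\end{gathered}$$

Ann is a sponsored full-time student, and Ben is a student with two employers. Why is Ann eligible but not Ben? The only minimal difference is $\{\mathsf{FullTime}(\mathsf{ben})\}$. It relies on Ben being a student, and therefore conflicts with both of his jobs. If we add $\mathsf{Sponsored}(\mathsf{ben})$ to the difference, the single conflict $\mathsf{Student}(\mathsf{ben})$ suffices. So no CE has both a minimal difference and the fewest conflicts.

One would like a system to return a CE that is optimal in both respects whenever there is one. The results of [8] make this look feasible. Conflict-minimal CEs of exponential size always exist, even in $\mathcal{ALCI}$ [8, Theorem 17], and the procedure in [8, Section 4] already minimizes first the difference and then the remaining components. We prove that it is impossible, even for a fixed lightweight TBox.

Earlier work on related explanation problems gives decidable bounds for these DLs. The exponential bound goes back to query emptiness [1] and flat signature-based abduction [7]. Haak et al. [6] combine requirements for abduction in $\mathcal{EL}_\bot$ under repair semantics, without fresh individuals, and find that this often leaves the complexity unchanged. Mahmood et al. [9] study a different definition of contrastive explanation. Whether an assertion occurs in some minimal explanation has been studied for abduction [3] and for query answers [2].

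The closest result in technique is the undecidability of minimal model reasoning in $\mathcal{EL}$, due to Di Stefano et al. [4]. Like them, and following the saturation technique of Eiter and Gottlob [5], we use minimality to express a universal condition. Our setting needs a different construction because it minimizes a set of premises under classical entailment. In particular, the TBoxes of our main reductions have no existential restrictions on right-hand sides.

**Contributions.** We consider the six criteria of [8] for syntactic CEs, with fresh individuals allowed.

1. For a fixed $\mathcal{EL}_\bot$ TBox, combining subset-minimality of the difference with any conflict or commonality criterion is undecidable, and there is no computable size bound (Theorem 11).
2. For the same TBox, no algorithm finds a CE with the fewest conflicts among the difference-minimal ones. It is even undecidable whether this optimum is one assertion or almost the whole ABox (Theorem 12).
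3. For a fixed $\mathcal{EL}$ TBox, it is undecidable whether a given justification occurs in a difference-minimal CE (Theorem 14).
4. We classify all combinations of criteria (Corollary 15 and Table 1).

Section 7 extends the lower bounds to semantic CEs.

| criteria | $\mathcal{EL}$ | $\mathcal{EL}_\bot$, $\mathcal{ALC}$, $\mathcal{ALCI}$ |
|---|---|---|
| $\mathrm{diff}_\subseteq$ with $\mathrm{conf}_\subseteq$ or $\mathrm{conf}_\le$ | always exists | **undecidable** |
| $\mathrm{diff}_\subseteq$ with $\mathrm{com}_\subseteq$ | always exists | **undecidable** |
| $\mathrm{diff}_\subseteq$ with $\mathrm{com}_\le$ | **undecidable** | **undecidable** |
| any set that omits $\mathrm{diff}_\subseteq$ or contains $\mathrm{diff}_\le$ | decidable | decidable |

*Table 1: Existence of a syntactic CE that is optimal for several criteria.*

## 2 Description Logics

We use the standard syntax and semantics of $\mathcal{EL}$, $\mathcal{EL}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$, as in [8]. An ABox is a finite set of assertions $A(u)$ and $r(u,v)$, where $A$ is a concept name and $r$ a role name. We write $\mathrm{sig}(B)$ for the set of concept and role names in an ABox $B$, and $B|_\Sigma$ for the assertions of $B$ whose name lies in $\Sigma$. Consistency and entailment are relative to the TBox at hand.

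A *justification* for $C(a)$ in a knowledge base $\langle\mathcal T,\mathcal A\rangle$ is a subset-minimal $J\subseteq\mathcal A$ that entails $C(a)$.

In Sections 4–6, every axiom we construct has an $\mathcal{EL}$ concept on the left and a concept name or $\bot$ on the right. Such axioms act as rules on the individuals of an ABox. The ABox is consistent iff exhaustive rule application does not derive $\bot$. In that case, it entails an $\mathcal{EL}$ concept at an individual iff the concept holds there in the resulting structure.

## 3 Contrastive Explanations

A *contrastive problem* (CP) is a tuple $P=\langle\mathcal K,C,a,b\rangle$ with $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, $\mathcal K\models C(a)$ and $\mathcal K\not\models C(b)$. A *pattern* is an ABox with variables in place of individuals.

**Definition 1** ([8]). A *CE* for $P$ is a tuple $E=\langle q_{com}(\vec x),q_{diff}(\vec x),\vec c,\vec d,\mathcal C\rangle$ of two patterns, two vectors of individuals and a set $\mathcal C\subseteq\mathcal A$. With $q=q_{com}\cup q_{diff}$, it must satisfy:

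- **C1** $\mathcal T,q(\vec c)\models C(a)$ and $\mathcal T,q(\vec d)\models C(b)$;
- **C2** $\mathcal K\models q(\vec c)$;
- **C3** $\mathcal K\models q_{com}(\vec d)$;
- **C4** no proper subset of $q(\vec c)$ entails $C(a)$;
- **C5** $\mathcal C$ is subset-minimal such that $(\mathcal A\setminus\mathcal C)\cup q(\vec d)$ is consistent.

$E$ is *syntactic* if $q(\vec c)\cup q_{com}(\vec d)\subseteq\mathcal A$, and *semantic* otherwise.

C4 spells out the requirement of [8] that $q(\vec c)$ be a justification. Section 7 considers other readings. Until then, all CEs are syntactic. The vector $\vec d$ may contain *fresh* individuals, that is, individuals not occurring in $P$.

We write $\mathrm{jus}(E)=q(\vec c)$, $\mathrm{com}(E)=q_{com}(\vec d)$, $\mathrm{diff}(E)=q_{diff}(\vec d)$ and $\mathrm{conf}(E)=\mathcal C$. By the minimality in C5, $\mathrm{com}(E)$ and $\mathrm{conf}(E)$ are disjoint.

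**Lemma 2.** *There is a CE with justification $J$, commonality $B$, difference $D$ and conflict set $\mathcal C$ iff*

- *$J$ is a justification for $C(a)$ and $B\subseteq\mathcal A$,*
- *$B\cup D$ entails $C(b)$ and has signature $\mathrm{sig}(J)$, and*
- *$\mathcal C\subseteq\mathcal A$ is minimal such that $(\mathcal A\setminus\mathcal C)\cup B\cup D$ is consistent.*

*Such a $\mathcal C$ exists whenever $B\cup D$ is consistent.*

*Proof.* Necessity is immediate. Conversely, for each pair $\alpha\in J$, $\beta\in B$ with the same name, put into $q_{com}$ an atom on new variables that $\vec c$ sends to $\alpha$ and $\vec d$ sends to $\beta$. Build $q_{diff}$ from $J$ and $D$ in the same way. For the last claim, minimize $\mathcal C$ starting from $\mathcal A$. ∎

Every CP has a CE: take $B=\emptyset$ and obtain $D$ by swapping $a$ and $b$ in a justification.

### 3.1 Optimality Criteria

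**Definition 3** ([8]). A CE is *optimal* for $\mathrm{diff}_\subseteq$ (or $\mathrm{conf}_\subseteq$) if no CE has a proper subset of its difference (or conflict set) as that component. It is optimal for $\mathrm{com}_\subseteq$ if no CE has a commonality properly containing its own. The criteria $\mathrm{diff}_\le$, $\mathrm{conf}_\le$ and $\mathrm{com}_\le$ compare cardinalities instead.

Each cardinality criterion implies its subset version. *Difference-minimal* always means optimal for $\mathrm{diff}_\subseteq$. We call the four criteria on conflicts and commonalities *secondary*.

### 3.2 Decision Problems

For a set $\Gamma$ of criteria, $\mathrm{Exist}(\Gamma)$ asks whether a given CP has a CE that is optimal for every member of $\Gamma$.

We first record how far the type argument of [8, Theorem 17] reaches. Call a CE *small* if it has at most $2^s$ fresh individuals, where $s$ is the number of subconcepts of $\mathcal T$. By the proof of Lemma 2, a small CE can be written in exponential size.

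**Lemma 4.** *For every CE $E$ of an $\mathcal{ALCI}$ CP, there is a small CE with the same justification, commonality and conflict set, whose difference has at most $|\mathrm{diff}(E)|$ assertions.*

The proof is in the appendix. By Lemma 2, we can list the components of all small CEs, up to renaming fresh individuals. Comparison with this list decides whether a given CE is optimal for any criterion other than $\mathrm{diff}_\subseteq$. For $\mathrm{diff}_\subseteq$, we apply Lemma 2 to the finitely many subsets of the difference. Hence $\mathrm{Exist}(\Gamma)$ is always recursively enumerable, that is, in $\Sigma^0_1$.

**Theorem 5.** *The following hold for $\mathcal{ALCI}$ CPs.*

1. *If $\mathrm{diff}_\subseteq\notin\Gamma$, or $\mathrm{diff}_\le\in\Gamma$, or $\Gamma=\{\mathrm{diff}_\subseteq\}$, then $\mathrm{Exist}(\Gamma)$ is decidable, and every positive instance has a small witness.*
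2. *For each secondary criterion $\kappa$, one can compute a $\kappa$-optimal CE whose difference is subset-minimal among the $\kappa$-optimal CEs.*
3. *If some CE has no conflicts, then some small difference-minimal CE has no conflicts.*

*Proof.* (1) Lemma 4 preserves the five criteria other than $\mathrm{diff}_\subseteq$, and $\mathrm{diff}_\subseteq$ is redundant next to $\mathrm{diff}_\le$. For $\Gamma=\{\mathrm{diff}_\subseteq\}$, take a small $\mathrm{diff}_\le$-optimal CE.

(2) Among the small $\kappa$-optimal CEs, choose one whose difference has least cardinality. By Lemma 4, no $\kappa$-optimal CE has a smaller difference.

(3) Take a small conflict-free CE $E$ and a difference-minimal CE $E'$ with $\mathrm{diff}(E')\subseteq\mathrm{diff}(E)$. Then $\mathcal A\cup\mathrm{diff}(E')$ is consistent, so $\mathrm{conf}(E')=\emptyset$. ∎

We will see that (2) fails if the two steps are exchanged, and that (3) fails for one conflict in place of none.

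## 4 Minimal Differences Simulate Counter Machines

We construct a fixed $\mathcal{EL}$ TBox $\mathcal T_0$ and two concepts, $\mathsf{Strong}$ and $\mathsf{Weak}$. A set of assertions that is sufficient for $\mathsf{Strong}(b)$ and minimal for $\mathsf{Weak}(b)$ will have to describe a halting computation.

A *two-counter machine* $\mathcal M$ has finitely many labels, including an initial label and a halting label. Every non-halting label carries one instruction of the following kinds, where $j\in\{1,2\}$:

- increment counter $j$ and go to $\ell'$;
- if counter $j$ is positive, decrement it and go to $\ell'$, and otherwise go to $\ell''$.

Whether $\mathcal M$ halts when started with empty counters is $\Sigma^0_1$-complete [10].

**The ABox.** We use one signature for programs and one for runs. In both, capitalized symbols are concept names and the others are role names:

$$\Pi=\{\mathsf{Inc}_1,\mathsf{Inc}_2,\mathsf{Dec}_1,\mathsf{Dec}_2,\mathsf{Halt},\mathsf{go},\mathsf{alt}\},\qquad
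\Sigma=\{\mathsf{First},\mathsf{Last},\mathsf{Tok},\mathsf{nx},\mathsf{pv},\mathsf{pc},r_1,r_2\}.$$

The labels of $\mathcal M$ are individuals, and $b$ is the initial label. The ABox $\mathcal A_0$ contains:

- $\mathsf{Inc}_j(\ell)$ and $\mathsf{go}(\ell,\ell')$ for each increment instruction at $\ell$;
- $\mathsf{Dec}_j(\ell)$, $\mathsf{go}(\ell,\ell')$ and $\mathsf{alt}(\ell,\ell'')$ for each decrement instruction at $\ell$;
- $\mathsf{Halt}(\ell)$ for the halting label;
- the set $\mathit{Loop}$ of all assertions $A(a)$ and $r(a,a)$ over $\Sigma\cup\Pi$, where $a$ is not a label.

As in [8, Lemma 16], the loops make these names available to differences.

A run will be a chain $u_0,\dots,u_N$, linked forwards by $\mathsf{nx}$ and backwards by $\mathsf{pv}$. Each $u_t$ carries a *token* $\mathsf{Tok}(u_t)$. Its $\mathsf{pc}$-edge points to the label at time $t$, and its $r_j$-edge points to $u_v$, where $v$ is the value of counter $j$.

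A step of the machine falls under one of six *cases*, three for each $j$. Each case has a guard and three equations between role paths, which are read from left to right.

| case | guard | label equation | counter equation |
|---|---|---|---|
| increment | $\exists\mathsf{pc}.\mathsf{Inc}_j$ | $\mathsf{nx}\,\mathsf{pc}=\mathsf{pc}\,\mathsf{go}$ | $\mathsf{nx}\,r_j=r_j\,\mathsf{nx}$ |
| decrement | $\exists\mathsf{pc}.\mathsf{Dec}_j\sqcap\exists r_j.\exists\mathsf{pv}.\top$ | $\mathsf{nx}\,\mathsf{pc}=\mathsf{pc}\,\mathsf{go}$ | $\mathsf{nx}\,r_j=r_j\,\mathsf{pv}$ |
| zero | $\exists\mathsf{pc}.\mathsf{Dec}_j\sqcap\exists r_j.\mathsf{First}$ | $\mathsf{nx}\,\mathsf{pc}=\mathsf{pc}\,\mathsf{alt}$ | $\mathsf{nx}\,r_j=r_j$ |

The third equation of every case is $\mathsf{nx}\,r_{3-j}=r_{3-j}$.

**The TBox.** $\mathcal{EL}$ cannot say that two paths end in the same element, but minimality can. A concept $L$ will check the tokens at and to the left of an element, and a concept $R$ those strictly to its right. If $s<t$, then $L(u_s)$ and $R(u_t)$ can both be derived without the token of $u_t$. A violated equation will therefore make a token redundant.

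We use these abbreviations:

- $\exists\pi.X$ stands for nested existential restrictions along the path $\pi$.
- $W$ is $\exists\mathsf{pc}.\top\sqcap\exists r_1.\top\sqcap\exists r_2.\top$.
- $U$ is the conjunction of all concept names in $\Sigma\cup\Pi$ and of $\exists r.\top$ for all roles $r$ in $\Sigma\cup\Pi$.
- For a case with guard $G$, $\mathit{Def}_G$ is the conjunction of $\exists\pi.\mathsf{Tok}\sqcap\exists\rho.\mathsf{Tok}$ over its equations $\pi=\rho$.

The TBox $\mathcal T_0$ consists of the following axioms. Here $G$ ranges over the guards, $\pi=\rho$ over the equations of the case of $G$, and $r$ over the roles in $\Sigma$.

$$\begin{aligned}
&(1)&& W\sqcap\mathsf{Last}\sqsubseteq S,\qquad W\sqcap\exists\mathsf{nx}.(S\sqcap\exists\mathsf{pv}.\top)\sqsubseteq S\\
&(2)&& \mathsf{Last}\sqsubseteq R,\qquad \exists\mathsf{nx}.(\mathsf{Tok}\sqcap R)\sqsubseteq R\\
&(3)&& \mathsf{Tok}\sqcap\mathsf{First}\sqsubseteq L,\qquad \mathsf{Tok}\sqcap\exists\mathsf{pv}.L\sqsubseteq L\\
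&(4)&& L\sqcap R\sqsubseteq V\\
&(5)&& G\sqcap\exists\pi.L\sqcap\exists\rho.R\sqsubseteq V,\qquad G\sqcap\exists\rho.L\sqcap\exists\pi.R\sqsubseteq V\\
&(6)&& U\sqsubseteq V\\
&(7)&& \exists r.V\sqsubseteq V\\
&(8)&& W\sqcap\mathsf{Last}\sqcap L\sqcap\exists\mathsf{pc}.\mathsf{Halt}\sqsubseteq\mathsf{Ok}\\
&(9)&& W\sqcap G\sqcap\mathit{Def}_G\sqcap\exists\mathsf{nx}.(\mathsf{Ok}\sqcap\mathsf{Tok}\sqcap\exists\mathsf{pv}.\top)\sqsubseteq\mathsf{Ok}
\end{aligned}$$

The two concepts are

$$\begin{aligned}
\mathsf{Weak}&=\mathsf{First}\sqcap S\sqcap V,\\
\mathsf{Strong}&=\mathsf{First}\sqcap\mathsf{Tok}\sqcap\mathsf{Ok}\sqcap\exists\mathsf{pc}.\mathsf{First}\sqcap\exists r_1.\mathsf{First}\sqcap\exists r_2.\mathsf{First}.
\end{aligned}$$

We call $S,R,L,V,\mathsf{Ok}$ and the concept name $C$ used later *auxiliary*. They do not occur in our ABoxes. By Lemma 2, they therefore do not occur in CEs either.

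**Lemma 6.** *If an ABox $B$ without auxiliary names entails $\mathsf{Strong}(u)$ under $\mathcal T_0$, then $B|_\Sigma$ entails $\mathsf{Weak}(u)$.*

*Proof.* By induction on applications of (8) and (9), whenever $B$ entails $\mathsf{Ok}(v)$, the ABox $B|_\Sigma$ entails $S(v)$ and $R(v)$. Moreover, (3) gives $L(u)$, so (4) gives $V(u)$. ∎

**Definition 7.** An ABox $D$ over $\Sigma$ is *critical* if it is subset-minimal such that $\mathcal A_0\cup D$ entails $\mathsf{Weak}(b)$. It is *strong* if $\mathcal A_0\cup D$ entails $\mathsf{Strong}(b)$.

Each property alone is easy to obtain. The ABox

$$D_w=\{\mathsf{First}(b),\mathsf{Last}(b),\mathsf{pc}(b,a),r_1(b,a),r_2(b,a)\}$$

is critical: (6) and (7) give $V(b)$, and all five assertions are needed for $\mathsf{First}\sqcap S$. The ABox $D_s=D_w\cup\{\mathsf{Tok}(b)\}$ is strong, by (3) and (8). In the same way, $\mathit{Loop}$ entails $\mathsf{Strong}(a)$, and hence $\mathsf{Weak}(a)$.

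**Theorem 8.** *Some ABox is both critical and strong iff $\mathcal M$ halts. If $\mathcal M$ halts after $N$ steps, every such ABox has exactly $6N+6$ assertions.*

The appendix gives the full proof. In outline, (6) keeps the ABox away from $a$, and minimality reduces it to a chain with one edge per role at each element. Then (4) forces $\mathsf{pv}$ to invert $\mathsf{nx}$, and (5) enforces the equations.

## 5 Minimal Differences and Minimal Conflicts

We now arrange that a CE may use $\mathsf{Weak}$ in place of $\mathsf{Strong}$, at the price of many conflicts. Take new concept names $C,X_1,X_2$ and new roles $k,m_1,m_2,e$, and let

$$Z=\exists k.(U\sqcap X_1\sqcap X_2\sqcap\exists m_1.\top\sqcap\exists m_2.\top\sqcap\exists e.\top).$$

The TBox $\mathcal T_\bot$ extends $\mathcal T_0$ by the following axioms, for $i\in\{1,2\}$:

$$\begin{aligned}
&(10)&& Z\sqcap X_i\sqcap\mathsf{Strong}\sqsubseteq C\\
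&(11)&& Z\sqcap X_i\sqcap\mathsf{Weak}\sqcap\exists m_i.\top\sqsubseteq C\\
&(12)&& \exists m_i.X_i\sqcap\exists m_{3-i}.\top\sqsubseteq\bot,\qquad \exists m_i.X_i\sqcap\exists e.\top\sqsubseteq\bot
\end{aligned}$$

For $n\ge1$ and new individuals $o,o_1,\dots,o_n$, put

$$\begin{aligned}
J&=\mathit{Loop}\cup\{k(a,a),\,e(a,a),\,X_1(a),\,X_2(a),\,m_1(a,o),\,m_2(a,o)\},\\
\mathit{Base}&=\mathcal A_0\cup J\cup\{k(b,a)\},\qquad \mu_i=m_i(b,b),\qquad F=\{e(b,o_1),\dots,e(b,o_n)\},\\
\mathcal A&=\mathit{Base}\cup\{\mu_1,\mu_2\}\cup F.
\end{aligned}$$

The ABox $\mathcal A$ is consistent, since no $m_i$-edge ends in an $X_i$-element. It does not entail $C(b)$, since $b$ has neither $X_1$ nor $X_2$. The set $J$ entails $C(a)$, and all of $J$ is needed for $Z(a)$.

Thus $P_{\mathcal M,n}=\langle\langle\mathcal T_\bot,\mathcal A\rangle,C,a,b\rangle$ is a CP with unique justification $J$, and $\mathrm{sig}(J)=\mathrm{sig}(\mathcal A)$. Lemmas 2 and 6 give three observations about its CEs.

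- **O1** Suppose that a CE with difference $D$ derives $C(b)$ by (10) or (11) with index $i$. Then $X_i(b)\in D$, and $\mathcal A_0\cup D|_{\Sigma\cup\Pi}$ entails $\mathsf{Weak}(b)$. In the case of (10), it also entails $\mathsf{Strong}(b)$.
- **O2** If $D'$ is over $\Sigma\cup\Pi$ and $\mathcal A_0\cup D'$ entails $\mathsf{Weak}(b)$, then there is a CE with difference $D'\cup\{X_i(b)\}$, commonality $\mathit{Base}\cup\{\mu_i\}$ and conflict set $F\cup\{\mu_{3-i}\}$.
- **O3** If $D'$ is strong, then there is a CE with difference $D'\cup\{X_i(b)\}$, commonality $\mathcal A\setminus\{\mu_i\}$ and conflict set $\{\mu_i\}$.

For O2, $C(b)$ follows by (11). Commonality and difference are consistent because $b$ has no $m_{3-i}$-edge or $e$-edge in them. For O3, $C(b)$ follows by (10), and no $m_j$-edge ends in an $X_j$-element for either $j$. In both cases, restoring any member of the conflict set violates (12).

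**Lemma 9.** *A CE for $P_{\mathcal M,n}$ is optimal for either conflict criterion iff its conflict set is $\{\mu_1\}$ or $\{\mu_2\}$. It is optimal for either commonality criterion iff its commonality is $\mathcal A\setminus\{\mu_1\}$ or $\mathcal A\setminus\{\mu_2\}$.*

*Proof.* By O1 and (12), every conflict set contains some $\mu_j$, which is then missing from the commonality. By O3 with $D'=D_s$, all the stated values are attained. ∎

Call a CE *costly* if its conflict set contains $F\cup\{\mu_j\}$ for some $j$. By Lemma 9, a costly CE is optimal for no secondary criterion.

**Lemma 10.**

1. *If $\mathcal M$ halts, then for each $i$ some difference-minimal CE has conflict set $\{\mu_i\}$ and commonality $\mathcal A\setminus\{\mu_i\}$.*
2. *If a difference-minimal CE $E$ is not costly, then $\mathcal M$ halts after some number $N$ of steps, and $|\mathrm{diff}(E)|=6N+7$.*

*Proof.* (1) By Theorem 8, there is a critical and strong ABox $D'$. Apply O3. By O1 and criticality, no CE has a proper subset of $D'\cup\{X_i(b)\}$ as its difference.

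(2) Let $E$ derive $C(b)$ with index $i$, and put $D'=\mathrm{diff}(E)|_{\Sigma\cup\Pi}$. By O1, O2 and difference-minimality, $\mathrm{diff}(E)=D'\cup\{X_i(b)\}$, and $D'$ is minimal such that $\mathcal A_0\cup D'$ entails $\mathsf{Weak}(b)$.

Suppose that (11) is used. The required $m_i$-edge of $b$ is not in the difference, so $\mu_i\in\mathrm{com}(E)$. Since $X_i(b)\in\mathrm{diff}(E)$, axiom (12) forces $F\cup\{\mu_{3-i}\}\subseteq\mathrm{conf}(E)$. Then $E$ is costly, a contradiction.

Hence (10) is used, and $\mathcal A_0\cup D'$ entails $\mathsf{Strong}(b)$. By Lemma 6 and minimality, $D'=D'|_\Sigma$. So $D'$ is critical and strong, and Theorem 8 applies. ∎

**Theorem 11.** *Let $\Gamma$ consist of $\mathrm{diff}_\subseteq$ and one or more secondary criteria. For CPs with the fixed $\mathcal{EL}_\bot$ TBox $\mathcal T_\bot$ and concept name $C$, the problem $\mathrm{Exist}(\Gamma)$ is $\Sigma^0_1$-complete. No computable function of $|\mathcal A|$ bounds the size of a smallest witness on the positive instances.*

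*Proof.* By Lemmas 9 and 10, $P_{\mathcal M,1}$ is a positive instance iff $\mathcal M$ halts. Every witness then has a difference of size $6N+7$, so a computable size bound would bound the halting time. ∎

Since a jointly optimal CE need not exist, one might settle for a CE that is best *among the difference-minimal ones*. Such a CE always exists, because conflict sets and commonalities are subsets of $\mathcal A$. However, it cannot be computed.

**Theorem 12.** *Consider CPs with TBox $\mathcal T_\bot$ and concept name $C$. Let $\kappa$ be a secondary criterion, and fix $\varepsilon>0$.*

1. *Verifying that a given difference-minimal CE is $\kappa$-optimal among the difference-minimal CEs is $\Pi^0_1$-complete.*
2. *No algorithm computes such a CE for every CP.*
3. *No algorithm separates the CPs in which some difference-minimal CE has one conflict from those in which all difference-minimal CEs have more than $\max(1,|\mathcal A|-|\mathcal A|^\varepsilon)$ conflicts.*

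*Proof.* We use two consequences of Lemma 10. If $\mathcal M$ does not halt, all difference-minimal CEs are costly. If it halts, each costly CE is strictly beaten under $\kappa$ by a difference-minimal one.

(1) Membership holds because a better difference-minimal CE can be searched for. For hardness, let $E_0$ be the CE given by O2 for $D_w$ and $i=1$. It is difference-minimal by O1. It is also costly, and no costly CE has a smaller conflict set or a larger commonality. So $E_0$ is $\kappa$-optimal among the difference-minimal CEs iff $\mathcal M$ does not halt.

(2) The computed CE would be costly iff $\mathcal M$ does not halt.

(3) The number $|\mathcal A|-n$ depends only on $\mathcal M$. Choose $n$ such that $|\mathcal A|-n\le|\mathcal A|^\varepsilon$. A costly CE has at least $n+1$ conflicts. ∎

Every $P_{\mathcal M,n}$ has a CE with one conflict and a difference of seven assertions, namely $D_s\cup\{X_1(b)\}$. The unbounded size in Theorem 11 is thus caused by the demand that the difference contain nothing redundant.

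## 6 Minimal Differences and Maximal Commonalities

Theorem 11 already covers commonalities in the presence of $\bot$. In $\mathcal{EL}$, all conflict sets are empty, and the two commonality criteria behave differently.

**Theorem 13.** *Every $\mathcal{EL}$ CP has a small CE that is optimal for both $\mathrm{diff}_\subseteq$ and $\mathrm{com}_\subseteq$.*

*Proof.* Take a small difference-minimal CE $E$. Choose a justification $J^*$ whose signature contains $\mathrm{sig}(\mathrm{jus}(E))$ and is maximal among the signatures of justifications. Let $B=\mathcal A|_{\mathrm{sig}(J^*)}$. By Lemma 2, some CE has justification $J^*$, commonality $B$ and difference $\mathrm{diff}(E)$.

If the commonality of another CE contains $B$, then the signature of its justification contains $\mathrm{sig}(J^*)$, and so equals it. That commonality is therefore $B$. ∎

For cardinalities, take a new concept name $Y$, and let the $\mathcal{EL}$ TBox $\mathcal T_1$ extend $\mathcal T_0$ by

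$$\mathsf{Strong}\sqcap\exists k.(U\sqcap X_1\sqcap X_2)\sqsubseteq C,\qquad \mathsf{Weak}\sqcap\exists k.(U\sqcap Y)\sqsubseteq C .$$

**Theorem 14.** *For CPs with the fixed TBox $\mathcal T_1$ and concept name $C$, the following problems are $\Sigma^0_1$-complete:*

1. *$\mathrm{Exist}(\{\mathrm{diff}_\subseteq,\mathrm{com}_\le\})$;*
2. *deciding whether a given justification is $\mathrm{jus}(E)$ for some difference-minimal CE $E$.*

*Neither problem has a computable bound on the size of a smallest witness.*

*Proof.* Both problems are in $\Sigma^0_1$ by Section 3.2. For hardness, let

$$\mathcal A_1=\mathcal A_0\cup\{k(a,a),\,k(b,a),\,X_1(a),\,X_2(a),\,Y(a)\}.$$

This ABox does not entail $C(b)$, since it lacks $\mathsf{First}(b)$. There are exactly two justifications for $C(a)$:

$$J_s=\mathit{Loop}\cup\{k(a,a),X_1(a),X_2(a)\},\qquad J_w=\mathit{Loop}\cup\{k(a,a),Y(a)\}.$$

By Lemma 2, a CE with justification $J_s$ has its commonality inside $B_s=\mathcal A_1\setminus\{Y(a)\}$. A CE with justification $J_w$ has it inside $B_w=\mathcal A_1\setminus\{X_1(a),X_2(a)\}$.

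Every strong ABox, such as $D_s$, is the difference of a CE with $J_s$ and $B_s$. Since $|B_s|>|B_w|$, a CE is $\mathrm{com}_\le$-optimal iff its commonality is $B_s$. So every witness for (1) has justification $J_s$.

Every critical ABox is the difference of a CE with $J_w$ and $B_w$. Also, the commonality and difference of any CE together entail $\mathsf{Weak}(b)$. So every CE with a critical difference is difference-minimal. If $\mathcal M$ halts, Theorem 8 therefore gives a witness for (1), which is also a witness for (2) with $J_s$.

Conversely, let $E$ be difference-minimal with justification $J_s$. It does not use $Y$, so it derives $\mathsf{Strong}(b)$. By Lemma 6, $\mathrm{diff}(E)$ contains a critical ABox, and by minimality it equals that ABox. By Theorem 8, $\mathcal M$ halts and $|\mathrm{diff}(E)|=6N+6$. ∎

In this reduction, $J_w$ always occurs in a difference-minimal CE, since $D_w$ is critical. It is thus undecidable whether such CEs use one justification or two. This bears on the counting and enumeration questions raised in [8]. The justifications used by difference-minimal CEs form a finite set, yet no terminating algorithm lists or counts them, already in $\mathcal{EL}$.

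Theorems 5, 11, 13 and 14 together cover every set of criteria.

**Corollary 15.** *For $\mathcal{EL}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$, the problem $\mathrm{Exist}(\Gamma)$ is undecidable iff $\Gamma$ contains $\mathrm{diff}_\subseteq$ and a secondary criterion, but not $\mathrm{diff}_\le$. For $\mathcal{EL}$, it is undecidable iff $\Gamma$ contains $\mathrm{diff}_\subseteq$ and $\mathrm{com}_\le$, but not $\mathrm{diff}_\le$.*

## 7 Variants of the Definition

Definition 1 permits disconnected patterns, as well as commonality assertions that the foil does not need. Our results on commonalities use this freedom, but undecidability for conflicts does not depend on it.

Call a syntactic CE *tight* if

- its difference is disjoint from $\mathcal A$,
- no proper subpattern of $q$ satisfies C1, and
- $q$ itself, read as an ABox, entails $C(x)$ for a variable $x$ that $\vec c$ sends to $a$ and $\vec d$ sends to $b$.

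**Theorem 16.**

1. *The lower bounds in Theorems 11, 12 and 14 also hold when semantic CEs are admitted, for fixed TBoxes in the same DLs and a concept of the form $\exists g.\top$.*
2. *Let $\Gamma$ consist of $\mathrm{diff}_\subseteq$ and one or both conflict criteria. The lower bounds in Theorem 11 hold for every class of explanations that contains the tight CEs and consists of syntactic tuples satisfying C1–C3 and C5.*

In particular, C4 may be dropped, or read as minimality of the whole pattern. The proof is in the appendix.

## 8 Conclusion and Future Work

Each optimality criterion for syntactic CEs admits explanations of exponential size. We have determined the combinations for which this remains true whenever an optimal CE exists. For all other combinations, there is no computable bound and existence is undecidable.

For implementations, three options remain computable: measure the difference by cardinality, optimize it last, or bound the number of fresh individuals. We leave open the exact complexity of the decidable combinations, and the status of the commonality criteria for tight CEs.

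## A Omitted Proof Details

### A.1 Proof of Lemma 4

Let $H=\mathrm{com}(E)\cup\mathrm{diff}(E)$ and $\mathcal C=\mathrm{conf}(E)$. Take a model $\mathcal I$ of $\mathcal T$ and $(\mathcal A\setminus\mathcal C)\cup H$. The *type* of an element is the set of subconcepts of $\mathcal T$ that it satisfies.

Identify elements of equal type, and interpret every name by the image of its interpretation. This is the usual filtration, and by structural induction it preserves membership in all subconcepts of $\mathcal T$. The quotient is therefore again a model of $\mathcal T$ and $(\mathcal A\setminus\mathcal C)\cup H$.

Let $h$ send the fresh individuals of each type to one representative, and fix all other individuals. The quotient shows that $(\mathcal A\setminus\mathcal C)\cup h(H)$ is consistent.

For every $\mathcal A'\subseteq\mathcal A$, a model of $\mathcal A'\cup h(H)$ becomes a model of $\mathcal A'\cup H$ by reinterpreting the fresh names. Hence $h(H)$ entails $C(b)$, and no proper subset of $\mathcal C$ restores consistency. Finally, $h$ fixes $\mathrm{com}(E)$ and preserves signatures. Lemma 2 gives the required CE, with difference $h(\mathrm{diff}(E))$. ∎

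### A.2 Proof of Theorem 8

**From a critical and strong ABox to a run.** Let $D$ be critical and strong, and put $B=\mathcal A_0\cup D$. The only $\Sigma$-assertions of $\mathcal A_0$ are the loops at $a$. In particular, $\mathsf{Tok}(b)\in D$.

*Claim 1. In $B$, no path of roles leads from $b$ to $a$ using only $\Sigma$-roles.*

Otherwise, (6) and (7) derive $V(b)$ without $\mathsf{Tok}(b)$. The derivation of $S(b)$ uses no token. So $D\setminus\{\mathsf{Tok}(b)\}$ still yields $\mathsf{Weak}(b)$, contradicting criticality.

*Claim 2. There are distinct individuals $b=u_0,\dots,u_N$, all different from $a$, such that $D$ consists of exactly:*

- *$\mathsf{First}(u_0)$ and $\mathsf{Last}(u_N)$;*
- *for each $i\le N$, the token $\mathsf{Tok}(u_i)$ and one edge leaving $u_i$ for each of $\mathsf{pc},r_1,r_2$;*
- *for each $i<N$, the edge $\mathsf{nx}(u_i,u_{i+1})$ and one $\mathsf{pv}$-edge leaving $u_{i+1}$.*

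*Moreover, $u_N$ satisfies the left side of (8), and each earlier $u_i$ satisfies the left side of (9) for some guard $G_i$.*

Follow the derivation of $\mathsf{Ok}(b)$. If $\mathsf{Ok}(u_i)$ was first derived by (9), let $u_{i+1}$ be the $\mathsf{nx}$-successor used, for which $\mathsf{Ok}$ was derived earlier. This gives distinct individuals and ends with an application of (8). By Claim 1, none of them is $a$.

The left sides of (8) and (9), together with $\mathsf{Strong}(b)$, show that $D$ has a subset of the listed form. This subset entails $S(b)$, $R(b)$ and $L(b)$ by (1)–(3), and hence $\mathsf{Weak}(b)$ by (4). By criticality, it is all of $D$. This proves the claim.

It follows that $|D|=6N+6$ and that every role is a partial function in $B$. Let $B_t=B\setminus\{\mathsf{Tok}(u_t)\}$. By criticality and (7),

$$B_t\text{ does not entail }V(u_i),\text{ for any }i,t\le N.\qquad(\ast)$$

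By (2), $B_t$ entails $R(u_i)$ whenever $i\ge t$.

*Claim 3. For $1\le i\le N$, we have $\mathsf{pv}(u_i)=u_{i-1}$.*

Since $L(u_N)$ holds, there is a $\mathsf{pv}$-path without repetitions from $u_N$ to a $\mathsf{First}$-element, all of whose elements carry tokens. By Claims 1 and 2, it stays on the chain and ends in $u_0$.

Suppose that $u_i$ lies on this path, that $t<i$, and that $u_t$ does not occur after $u_i$. Then $B_t$ entails $L(u_i)$, via the rest of the path, and it also entails $R(u_i)$. By (4), this contradicts $(\ast)$.

Thus each $u_i$ on the path is followed by all $u_t$ with $t<i$. Since the path starts in $u_N$, it is $u_N,u_{N-1},\dots,u_0$. This proves the claim.

Consequently, $B_t$ entails $L(u_s)$ whenever $s<t$.

*Claim 4. Let $i<N$, and let $\pi=\rho$ be an equation of the case of $G_i$. Then $\pi$ and $\rho$ lead from $u_i$ to the same individual.*

By $\mathit{Def}_{G_i}$, both paths exist and end in individuals with tokens. Neither ends in $a$, by Claim 1 and because the only $\mathsf{go}$- and $\mathsf{alt}$-edges into $a$ are loops. So they end in chain elements.

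Suppose that these are $u_s$ and $u_t$, in either order, with $s<t$. Then $B_t$ entails $L(u_s)$ and $R(u_t)$. It also entails $G_i(u_i)$, since guards do not mention tokens. By (5), this contradicts $(\ast)$, which proves the claim.

We now show by induction on $i\le N$ that the run of $\mathcal M$ has an $i$-th configuration $(\ell,v_1,v_2)$, and that $\mathsf{pc}(u_i)=\ell$ and $r_j(u_i)=u_{v_j}$.

For $i=0$, $\mathsf{Strong}(b)$ says that the three edges end in $\mathsf{First}$-elements. By Claims 1 and 2, they end in $u_0=b$, which is the initial label.

For the step, note that $u_v$ satisfies $\mathsf{First}$ iff $v=0$, and $\exists\mathsf{pv}.\top$ iff $v>0$. Since $G_i$ holds at $u_i$, its case is therefore the one that $\mathcal M$ executes in its $i$-th configuration. By Claims 3 and 4, the edges leaving $u_{i+1}$ describe the next configuration.

Finally, $\mathsf{pc}(u_N)$ satisfies $\mathsf{Halt}$ by (8). So $\mathcal M$ halts after exactly $N$ steps.

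**From a run to a critical and strong ABox.** Let $(\ell_t,v_{1,t},v_{2,t})$, for $t=0,\dots,N$, be the halting run. Put $u_t=\ell_t$ if this label is first visited at time $t$, and let $u_t$ be a new fresh individual otherwise. The $u_t$ are distinct, $u_0=b$, and every visited label is one of them. Also $v_{j,t}\le t$.

Let $D$ have the form in Claim 2, with

$$\mathsf{pv}(u_{t+1})=u_t,\qquad \mathsf{pc}(u_t)=\ell_t,\qquad r_j(u_t)=u_{v_{j,t}}.$$

All $\Sigma$-edges from chain elements end on the chain. No guard holds at $u_N$. At each earlier $u_t$, the only guard that holds is that of the executed case, and the two sides of each of its equations lead to the same chain element.

Now (3) gives $L(u_N)$, and (8) and (9) give $\mathsf{Ok}(u_N),\dots,\mathsf{Ok}(u_0)$. The $\mathsf{pc}$-, $r_1$- and $r_2$-edges of $b$ end in $b$. Hence $D$ is strong, and by Lemma 6 it yields $\mathsf{Weak}(b)$.

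By monotonicity, it remains to show that no single assertion can be removed. Removing $\mathsf{First}(b)$ destroys $\mathsf{Weak}(b)$. Removing $\mathsf{Last}(u_N)$ or any edge destroys $S(b)$, because the chain is the only $\mathsf{nx}$-path from $b$ to a $\mathsf{Last}$-element.

Now remove $\mathsf{Tok}(u_t)$. Then $L(u_s)$ holds iff $s<t$, and $R(u_s)$ holds iff $s\ge t$. We check the axioms that could derive $V$ at a chain element.

- Axiom (4) does not apply, since no chain element satisfies both $L$ and $R$.
- Axiom (5) does not apply, since its two paths end in the same chain element whenever its guard holds.
- Axiom (6) does not apply, since only $a$ satisfies both $\mathsf{Halt}$ and $\mathsf{Inc}_1$.
- Axiom (7) applies only after $V$ has been derived at some chain element.

So $V(b)$ is not entailed, and $D$ is critical. ∎

### A.3 Proof of Theorem 16

(1) In $\mathcal T_\bot$, in $\mathcal T_1$ and in the concept of the CP, replace each auxiliary name $Q$ by $\exists g_Q.\top$, where $g_Q$ is a new role.

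A model of the new TBox gives a model of the old one by interpreting $Q$ as $\exists g_Q.\top$. Conversely, given a model of the old TBox, add an element $z$ with no labels or successors, and let $g_Q$ connect exactly the instances of $Q$ to $z$. The element $z$ satisfies no left-hand side, so this is a model of the new TBox. For ABoxes over the signature of the input ABox, consistency and entailment of the target concept are therefore unchanged, and so are the syntactic CEs.

Apply the second construction to the structure obtained from the input ABox by rule application. Make the auxiliary names empty, and interpret all remaining individual names by one further isolated element. The resulting model satisfies no assertion outside the input ABox. By C2 and C3, every CE is thus syntactic, and the reductions apply unchanged.

(2) Let $E$ be a syntactic tuple for $P_{\mathcal M,1}$ that satisfies C1–C3 and C5. We construct a tight CE that *dominates* $E$, meaning that its difference and conflict set are contained in those of $E$.

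Choose a minimal $H\subseteq\mathrm{com}(E)\cup\mathrm{diff}(E)$ that entails $C(b)$. It is consistent and entails $Z(b)$, so $\mathrm{sig}(H)=\mathrm{sig}(J)$.

Obtain $q$ from $H$ by replacing each individual $u$ with a variable $x_u$, except in the second argument of $m_1$- and $m_2$-assertions, where we use a variable $y_u$. Let $\vec c$ send every $x_u$ to $a$ and every $y_u$ to $o$. Let $\vec d$ send both to $u$. Then $q(\vec c)=J$, and $\vec d$ maps the atoms of $q$ bijectively onto $H$. Moreover, $q$ entails $C(x_b)$, because outside (12) the roles $m_i$ occur only in the form $\exists m_i.\top$.

Use $H\cap\mathcal A$ as commonality and $H\setminus\mathcal A$ as difference. Shrink $\mathrm{conf}(E)$ to a set that satisfies C5. This gives the required tight CE.

Now consider any two classes as in the statement, and let $E$ be optimal for $\Gamma$ in the first. A tight CE that dominates $E$ has the same difference and conflict set, by optimality. This tight CE is also optimal in the second class, since a better explanation there would be dominated by a tight CE, which lies in the first class.

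All these classes therefore have the same optimal pairs of difference and conflict set for $P_{\mathcal M,1}$. The class of syntactic CEs is one of them, so the reduction of Theorem 11 applies to all. ∎
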